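\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Projected gradient methods with few directions of negative curvature:\\ tight complexities on every convex compact set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projected gradient (PG) method finds an $\epsilon$-stationary point of an $L$-smooth, $l$-weakly convex function on a convex set of diameter $D$ in $\cO(LD/\epsilon+LlD^2/\epsilon^2)$ iterations. We ask how many directions of negative curvature, and how much room in the feasible set, are needed for the second term to occur. Replacing $l$ by a positive semidefinite matrix $\Lambda$, we determine the worst-case iteration count of PG, up to absolute constants, for every $\Lambda$, every convex compact set and every $\epsilon$. On a ball of any dimension at least two, the count has order $\epsilon^{-1}$, $\epsilon^{-3/2}$, $\epsilon^{-2}/\log^2(1/\epsilon)$ or $\epsilon^{-2}$ when $\Lambda$ has rank $0$, $1$, $2$ or at least $3$, respectively. The role of $l$ is played by the geometric mean of the two largest eigenvalues of $\Lambda$. For $\Lambda=lI$ and a general set, the role of $D^2$ is played by the product of the two largest widths. The upper bound extends to auto-conditioned and mini-batch stochastic PG methods. None of these methods needs to know $\Lambda$.
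\end{abstract}

\section{Introduction}
Many nonconvex models arise by adding a nonconvex term to a convex one, and the resulting loss of convexity is often confined to a few directions \cite{KTT}. This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in X}f(x),
\end{equation}
where $X\subset\R^n$ is convex and compact with diameter $D_X>0$, and $f$ is differentiable and satisfies, for some $L>0$,
\begin{equation}\label{upper}
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\quad\forall x,y\in X.
\end{equation}
We measure the nonconvexity of $f$ by a \emph{lower curvature matrix} $0\preceq\Lambda\preceq LI$. With $\|v\|_\Lambda^2:=\ip{\Lambda v}{v}$, the assumption is
\begin{equation}\label{lower}
f(x)-f(y)-\ip{\nabla f(y)}{x-y}\ge-\tfrac12\|x-y\|_\Lambda^2,\quad\forall x,y\in X.
\end{equation}
Let $l_1\ge l_2\ge\cdots$ be the eigenvalues of $\Lambda$, with $l_i=0$ for $i>n$.

The choice $\Lambda=0$ gives convexity, and $\Lambda=lI$ gives the usual weak convexity. Intermediate choices are common. For a quadratic objective, $\Lambda$ can be the negative part of the Hessian, and global minimization over a polytope is NP-hard already when this matrix has rank one \cite{PV}. For a regularized inverse problem $f(x)=\frac12\|Ex-y\|^2+R(x)$ with an $l$-weakly convex regularizer $R$, one can take the positive part of $lI-E^TE$. Only the directions that the data determine poorly then contribute to $\Lambda$.

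For $\Lambda=lI$, Lan, Li and Xu \cite{LLX} proved that the projected gradient (PG) method reaches a projected gradient of norm at most $\epsilon$ within
\begin{equation}\label{old}
\cO\Big(\frac{LD_X}{\epsilon}+\frac{LlD_X^2}{\epsilon^2}\Big)
\end{equation}
iterations. They obtained corresponding bounds for an auto-conditioned method (AC-PG), which estimates $L$ from past iterates, and for stochastic variants. The second term of \eqref{old} had appeared for an accelerated method in \cite{GL}, and the proximal point method of \cite{KMM} reduces it to $\sqrt{Ll}\,lD_X^2/\epsilon^2$. Under \eqref{lower} these results apply with $l=l_1$. They all give the order $\epsilon^{-2}$ as soon as there is one direction of negative curvature.

Existing lower bounds do not show whether this is necessary. In terms of the initial function gap, the order $\epsilon^{-2}$ is sharp for gradient descent \cite{CGT}, and exact constants are known for all scalar curvature bounds \cite{RGP}. For short steps the worst-case examples are univariate, and they do not fit in a fixed compact set as $\epsilon\to0$. Oracle lower bounds are available in high dimension \cite{CDHS} and, recently, in fixed dimensions from six or seven onward \cite{Fixed6,Fixed7}, but they do not restrict the directions of negative curvature. There are also special algorithms that exploit a low ambient dimension \cite{Vav93,BM} or partition a known nonconvex subspace \cite{Vav92}. PG does neither, so it is not clear that it should gain from such structure. This leads to our question: \emph{for a given feasible set $X$ and a given matrix $\Lambda$, how slow can PG be?}

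\subsection{Contributions and organization}
We answer this question up to absolute constants. In particular, the constants do not depend on $n$.

Firstly, we show that the worst-case complexity of PG with stepsize $1/L$ is of order $LV(\epsilon)/\epsilon^2$, where $V$ is the explicit function of $X$ and $\Lambda$ given in \eqref{defV}. For a ball of diameter $D$ in dimension $n\ge2$, this is
\begin{equation}\label{ball}
\Theta\Bigg(\frac{LD}{\epsilon}+\frac{L\sqrt{l_1}\,D^{3/2}}{\epsilon^{3/2}}
+\frac{L\sqrt{l_1l_2}\,D^2}{\epsilon^2\log^2\big(\e+\frac{l_2}{l_3+\epsilon/D}\big)}\Bigg),
\end{equation}
and the same expression is an upper bound on every set of diameter $D$. Thus two further regimes lie between the convex and nonconvex regimes of \eqref{old}:
\begin{center}
\begin{tabular}{c|cccc}
rank of $\Lambda$ & $0$ & $1$ & $2$ & $\ge3$\\ \hline
\rule{0pt}{2.6ex}iterations as $\epsilon\to0$ & $\epsilon^{-1}$ & $\epsilon^{-3/2}$ & $\epsilon^{-2}/\log^2(1/\epsilon)$ & $\epsilon^{-2}$
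\end{tabular}
\end{center}

Secondly, the result sharpens \eqref{old} in the scalar setting of \cite{LLX}. If $\Lambda=lI$ and $D_1\ge D_2\ge D_3$ are the first three widths of $X$, with $D_1=D_X$, the worst-case complexity is
\begin{equation}\label{scalar}
\Theta\Bigg(\frac{LD_1}{\epsilon}+\frac{LlD_1D_2}{\epsilon^2\log^2\big(\e+\frac{D_2}{D_3+\epsilon/l}\big)}\Bigg).
\end{equation}

Thirdly, we prove the same upper bound for AC-PG. For mini-batch stochastic PG with gradient variance $\sigma^2$, we obtain a guarantee in probability at the cost of a factor $1+\sigma^2/\epsilon^2$ in the number of samples.

The upper bounds count the iterates at which the projected gradient has a given size. We show that these iterates must move apart at a definite rate, and that $X$ has limited room for such a sequence. This is related to Yomdin's study of near-critical values \cite{Yom}, but it uses only the one-sided and possibly degenerate bound \eqref{lower}. The logarithm reflects the classical fact that the plane is a borderline case for Sard's theorem with Lipschitz gradients \cite{BS,Bates}. The lower bounds guide PG along a long curve. Functions that confine gradient descent to a prescribed region appear in \cite{Vav93,Du,Zuo}, and our curves draw on ideas of Osgood \cite{Osg}, Whitney \cite{Whi} and Assouad \cite{Ass}. The additional difficulty here is that the objective must stay convex along the kernel of $\Lambda$, although most of the curve's length may lie in those directions.

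Section~\ref{sec:det} develops the counting argument and treats PG and AC-PG. Section~\ref{sec:stoch} treats the stochastic method, Section~\ref{sec:lower} proves the matching lower bound, and Section~\ref{sec:end} concludes.

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, $\log$ is the natural logarithm, and $0/0:=0$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. With $\Pi_X$ the projection onto $X$, the projected gradient is
\[
P_X(x,G,\gamma):=\gamma\big(x-\Pi_X(x-G/\gamma)\big).
\]

We define widths by successive sections. Let $K_1:=X-X$. For $i=1,2,3$, choose any maximizer $u_i$ of $\|\cdot\|_\Lambda$ over $K_i$, and set
\begin{equation}\label{widths}
W_i:=\|u_i\|_\Lambda,\qquad D_i:=\max_{v\in K_i}\|v\|,\qquad K_{i+1}:=\{v\in K_i:\ip{\Lambda u_i}{v}=0\}.
\end{equation}
Each $K_i$ is convex, compact and symmetric. We have $W_1\ge W_2\ge W_3$ and $D_1=D_X$. The complexity will be expressed through
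\begin{equation}\label{defV}
\begin{gathered}
A:=W_1W_2,\qquad B(\epsilon):=\epsilon D_1+W_1\sqrt{\epsilon D_2}+W_1W_3,\\
V(\epsilon):=B(\epsilon)+\frac{A}{\log^2(\e+A/B(\epsilon))}.
\end{gathered}
\end{equation}
The function $u\mapsto u^{-1}\log^2(\e+u)$ is decreasing, because $w\log w\ge2w-\e$ for $w>0$. Together with $B(\lambda\epsilon)\le\lambda B(\epsilon)$ and $\log^2(\e+1)\le2$, this gives, for $\lambda\ge1$,
\begin{equation}\label{scaling}
V(\epsilon)\le V(\lambda\epsilon)\le\lambda V(\epsilon),\qquad
\min\{A,B(\epsilon)\}\le\frac{2A}{\log^2(\e+A/B(\epsilon))}.
\end{equation}

\section{Projected gradient methods under a lower curvature matrix}\label{sec:det}
Subsection~\ref{sec:count} establishes a counting principle that involves no objective function. We apply it to PG in Subsection~\ref{sec:pg} and to AC-PG in Subsection~\ref{sec:ac}.

\subsection{A counting principle}\label{sec:count}
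Call a finite sequence $(z_i)$, indexed by consecutive integers, \emph{spread} if $\|z_i-z_j\|^2\ge|i-j|$ for all $i,j$. The first two lemmas limit the length of a spread sequence in the plane.

\begin{lemma}\label{lem:area}
Let $k\ge0$ be an integer. The open discs of radius $2^k$ centered at the terms of a spread sequence $z_0,\dots,z_{4^k-1}\in\R^2$ cover an area of at least $4^k(k+1)^2/240^2$.
\end{lemma}
\begin{proof}
Let $4^k\alpha_k^2$, with $\alpha_k\ge0$, be the infimum of this area over all such sequences. Then $\alpha_0=\sqrt\pi$. Fix $k\ge1$ and a sequence, and define
\[
d(x):=\min_i\|x-z_i\|,\qquad F(x):=\min_i\{i+2\|x-z_i\|^2\}.
\]
Write $\varrho_i=\|x-z_i\|$. If $i$ attains the minimum in $F(x)$ and $j$ attains the minimum in $d=d(x)$, then $2(\varrho_i^2-d^2)\le j-i\le(\varrho_i+d)^2$. Hence $\varrho_i\le3d$, and
\begin{equation}\label{gradF}
\|\nabla F\|\le12d\quad\text{almost everywhere}.
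\end{equation}
If $\varrho_j\le s$ for some $j$, then $i+2\varrho_i^2\ge j-(\varrho_i+s)^2+2\varrho_i^2\ge j-2s^2$ for every $i$. Therefore
\begin{equation}\label{valF}
\|x-z_j\|\le s\quad\Longrightarrow\quad|F(x)-j|\le2s^2.
\end{equation}

Let $\chi(u)=\min\{1,\max\{0,2-u\}\}$. Let $\psi$ equal $1$ on $[-2,3]$, vanish outside $(-3,4)$, and be continuous and affine on the two remaining intervals. For $s=2^m$ with $0\le m<k$, put
\[
\phi_q:=\chi(d/s)\,\psi(F/s^2-q),\qquad q=0,\dots,4^{k-m}-1.
\]
By \eqref{valF}, $\phi_q=1$ on the discs of radius $s$ around the spread sequence $(z_j)_{qs^2\le j<(q+1)s^2}$, so $\|\phi_q\|_{L^2}\ge\alpha_ms$. The planar Sobolev inequality \cite{EG} states that $2\|\phi\|_{L^2}\le\int\|\nabla\phi\|$ for compactly supported Lipschitz $\phi$. Thus $\int\|\nabla\phi_q\|\ge2\alpha_ms$.

The integer translates of $\psi$ sum to $6$, and those of $|\psi'|$ sum to $2$ almost everywhere. With \eqref{gradF}, this yields almost everywhere
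\[
\sum_q\|\nabla\phi_q\|\le\frac6s\,\mathbf 1_{\{s\le d<2s\}}+\frac{24d}{s^2}\,\mathbf 1_{\{d<2s\}}\le\frac{30d}{s^2}\,\mathbf 1_{\{d<2s\}}.
\]
Integration gives $4^k\alpha_m\le15\int2^{-m}d\,\mathbf 1_{\{d<2^{m+1}\}}$. The sum of these integrands over $0\le m<k$ is at most $4\cdot\mathbf 1_{\{d<2^k\}}$. Taking the infimum over sequences, we obtain $\sum_{m<k}\alpha_m\le60\alpha_k^2$. If $\alpha_m\ge(m+1)/240$ for all $m<k$, it follows that $60\alpha_k^2\ge k(k+1)/480\ge(k+1)^2/960$. The lemma follows by induction.
\end{proof}

\begin{lemma}\label{lem:rect}
If a spread sequence with $M\ge1$ terms lies in a planar rectangle with sides $a$ and $b$, where $a\ge\max\{1,b\}$, then $M\lesssim a+ab/\log^2(\e+b)$.
\end{lemma}
\begin{proof}
We may assume $M>b+1$. Let $s=2^k$ be the largest power of two not exceeding $\min\{b+1,\sqrt M\}$. Then $2s>\sqrt{b+1}$, so $k+1\gtrsim\log(\e+b)$. The sequence contains $\lfloor M/s^2\rfloor\ge M/(2s^2)$ consecutive blocks of $s^2$ terms. Blocks whose numbers differ by at least five are more than $2s$ apart. Hence the $s$-neighborhoods of the blocks cover each point at most five times. They lie in a rectangle of area $(a+2s)(b+2s)\le15a(b+1)$, and Lemma~\ref{lem:area} gives $M(k+1)^2\lesssim a(b+1)$.
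\end{proof}

The next result passes from the plane to an arbitrary pair $(X,\Lambda)$. All but two directions are absorbed into an error term that does not depend on $n$.

\begin{proposition}\label{prop:chain}
Let $h,\eta>0$ satisfy $l_1h\le\eta^2$. Suppose that $y_0,\dots,y_M\in X$ and
\begin{equation}\label{chain}
(j-i)h\le\eta\|y_j-y_i\|+\|y_j-y_i\|_\Lambda^2,\quad\forall i<j.
\end{equation}
Then $Mh\lesssim V(\eta)$.
\end{proposition}
\begin{proof}
Write $B=B(\eta)$. If $W_1^2\le B$, then \eqref{chain} gives $Mh\le\eta D_1+W_1^2\le2B$. Otherwise set
\[
r:=B/W_1=\eta D_1/W_1+\sqrt{\eta D_2}+W_3<W_1.
\]
Since $W_1\le\sqrt{l_1}D_1$, we have $r^2\ge\eta^2/l_1\ge h$. Define a linear map $\Phi:\R^n\to\R^2$ by $\Phi_i(v)=\ip{\Lambda u_i}{v}/W_i$. For $v\in K_1$, put
\[
v_2:=v-\frac{\Phi_1(v)}{W_1}u_1,\qquad v_3:=v_2-\frac{\Phi_2(v)}{W_2}u_2.
\]
The Cauchy--Schwarz inequality gives $|\Phi_1(v)|\le W_1$, so $v_2\in2K_2$. It then gives $|\Phi_2(v)|=|\Phi_2(v_2)|\le2W_2$, so $v_3\in4K_3$. By orthogonality in the seminorm $\|\cdot\|_\Lambda$ and the triangle inequality in $\|\cdot\|$,
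\begin{equation}\label{reduce}
\eta\|v\|+\|v\|_\Lambda^2\le\frac{\eta D_1}{W_1}|\Phi_1(v)|+2\eta D_2+\|\Phi(v)\|^2+16W_3^2\le2\|\Phi(v)\|^2+16r^2.
\end{equation}
Let $m=\lceil18r^2/h\rceil$, so that $18r^2\le mh\le19r^2$. By \eqref{chain} and \eqref{reduce}, the points $z_i=\Phi(y_{im})/r$, $0\le i\le\lfloor M/m\rfloor$, satisfy $18|i-j|\le2\|z_i-z_j\|^2+16$. They therefore form a spread sequence, which lies in a rectangle with sides $2W_1/r$ and $2W_2/r$. Lemma~\ref{lem:rect} yields
\[
Mh\le19r^2\frac Mm\lesssim W_1r+\frac{W_1W_2}{\log^2(\e+W_2/r)}=V(\eta).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:count}
Let $x_t\in X$ and $G_t\ge0$ be sequences, and let $\Gamma,\epsilon>0$. Suppose that $\mathcal T$ is a set of indices with $\epsilon<G_t\le\Gamma D_1$ for $t\in\mathcal T$, and that
\begin{equation}\label{window}
\frac1\Gamma\sum_{s\le j<t}G_j^2\le G_s\|x_t-x_s\|+\|x_t-x_s\|_\Lambda^2,\quad\forall s,t\in\mathcal T,\ s<t.
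\end{equation}
Then $|\mathcal T|\lesssim(\Gamma+\sqrt{l_1\Gamma})V(\epsilon)/\epsilon^2$. The same is true if the sums in \eqref{window} run over $s<j\le t$.
\end{proposition}
\begin{proof}
For $k\ge0$, let $\eta=2^k\epsilon$ and $\mathcal T_k=\{t\in\mathcal T:\eta<G_t\le2\eta\}$. Put $\lambda=2+\sqrt{l_1/\Gamma}$. The points indexed by any $M+1$ elements of $\mathcal T_k$, in increasing order, satisfy \eqref{chain} with $h=\eta^2/\Gamma$ and with $\lambda\eta$ in place of $\eta$. Also $l_1h\le(\lambda\eta)^2$. Proposition~\ref{prop:chain} and \eqref{scaling} give
\[
M\lesssim\Gamma V(\lambda\eta)/\eta^2\le2^{-k}\lambda\Gamma V(\epsilon)/\epsilon^2.
\]
If $\mathcal T_k\ne\emptyset$, then also $1\le\Gamma D_1/\eta\le2^{-k}\Gamma V(\epsilon)/\epsilon^2$. Hence $|\mathcal T_k|\lesssim2^{-k}\lambda\Gamma V(\epsilon)/\epsilon^2$, and we sum over $k$.
\end{proof}

\subsection{The projected gradient (PG) method}\label{sec:pg}
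The three methods studied here are instances of Algorithm~\ref{alg}. The gradient error $\delta_t$ is zero for PG and AC-PG.

\begin{algorithm}[H]
\caption{Projected gradient scheme}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x_0\in X$ and a rule for choosing $\gamma_t>0$.
\For{$t=0,1,\dots$}
\State $x_{t+1}=\arg\min_{x\in X}\big\{\ip{\nabla f(x_t)+\delta_t}{x}+\frac{\gamma_t}{2}\|x-x_t\|^2\big\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{LLX}, stationarity is measured by $g_t:=P_X(x_t,\nabla f(x_t),\gamma_t)$. We also use
\begin{equation}\label{defs}
\begin{gathered}
\hat g_t:=\gamma_t(x_t-x_{t+1}),\qquad q_t:=\hat g_t-\delta_t,\\
L_{t+1}:=\frac{2\big(f(x_{t+1})-f(x_t)-\ip{\nabla f(x_t)}{x_{t+1}-x_t}\big)}{\|x_{t+1}-x_t\|^2}.
\end{gathered}
\end{equation}
Note that $L_{t+1}\le L$, and that $q_t=\hat g_t=g_t$ when $\delta_t=0$. The analysis in \cite{LLX} compares each iterate with a global minimizer. We use the same standard one-step inequality, but compare each iterate with every later one.

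\begin{lemma}\label{lem:step}
Let $\Delta_t:=\ip{q_t}{\hat g_t}/\gamma_t-L_{t+1}\|\hat g_t\|^2/(2\gamma_t^2)$. Under \eqref{lower}, for all $s<t$,
\[
\sum_{s\le j<t}\Delta_j\le\|q_s\|\,\|x_t-x_s\|+\tfrac12\|x_t-x_s\|_\Lambda^2.
\]
\end{lemma}
\begin{proof}
For $x\in X$, the optimality condition for $x_{j+1}$ reads
\[
\ip{\nabla f(x_j)}{x-x_{j+1}}\ge\ip{q_j}{x-x_{j+1}}=\ip{q_j}{x-x_j}+\ip{q_j}{\hat g_j}/\gamma_j.
\]
Combining this with \eqref{lower} at $y=x_j$ and the definition of $L_{j+1}$, we get
\[
f(x_{j+1})+\Delta_j\le f(x)+\|q_j\|\,\|x-x_j\|+\tfrac12\|x-x_j\|_\Lambda^2.
\]
Take $x=x_t$ for $j=s$, take $x=x_j$ for $s<j<t$, and add the inequalities. The function values cancel.
\end{proof}

\begin{theorem}\label{thm:pg}
Assume \eqref{upper} and \eqref{lower}. Run Algorithm~\ref{alg} with $\delta_t=0$ and $\gamma_t=\gamma\ge L$. Then, for every $\epsilon>0$,
\[
\#\{t\ge0:\|g_t\|>\epsilon\}\lesssim\gamma V(\epsilon)/\epsilon^2.
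\]
\end{theorem}
\begin{proof}
We have $\Delta_t\ge\|g_t\|^2/(2\gamma)$ and $\|g_t\|\le\gamma D_1$. By Lemma~\ref{lem:step}, Proposition~\ref{prop:count} applies with $G_t=\|g_t\|$ and $\Gamma=2\gamma\ge l_1$.
\end{proof}

Since $V(\epsilon)\le A+B(\epsilon)\lesssim\epsilon D_X+l_1D_X^2$, Theorem~\ref{thm:pg} implies \eqref{old}. It bounds the number of nonstationary iterates over the whole infinite run, and hence also the time of the first $\epsilon$-stationary one.

\begin{remark}\label{rem:superset}
Proposition~\ref{prop:count} does not involve the projection. Thus $V$ may be computed from any convex compact set of positive diameter that contains the iterates. Two useful choices are a ball containing $X$ and, for PG, the convex hull of $\{x\in X:f(x)\le f(x_0)\}$.
\end{remark}

\begin{remark}
The count also applies to inexact proximal point steps, which underlie accelerated methods such as \cite{KMM}. Let $l_1>0$, and let $N_X$ denote the normal cone. Suppose that $x_{t+1}\in X$ and $p_t\in\nabla f(x_{t+1})+N_X(x_{t+1})$ satisfy $\|p_t-2l_1(x_t-x_{t+1})\|\le l_1\|x_t-x_{t+1}\|$. Then $\|p_t\|\le3l_1\|x_t-x_{t+1}\|$, and \eqref{lower} gives
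\[
f(x)\ge f(x_{t+1})+\ip{p_t}{x-x_{t+1}}-\tfrac12\|x-x_{t+1}\|_\Lambda^2,\quad\forall x\in X.
\]
Taking $x=x_t$ shows that $f(x_t)-f(x_{t+1})\ge\|p_t\|^2/(18l_1)$. Taking $x$ to be a later iterate then gives the second form of \eqref{window} for the points $x_{t+1}$, with $G_t=\|p_t\|$ and $\Gamma=18l_1$. So only $\cO(l_1V(\epsilon)/\epsilon^2)$ outer steps have $\|p_t\|>\epsilon$.
\end{remark}

\subsection{The auto-conditioned projected gradient (AC-PG) method}\label{sec:ac}
The AC-PG method of \cite{LLX} starts from an estimate $L_0\in(0,L]$ and uses
\begin{equation}\label{ac}
\gamma_t=\max\{L_0,\dots,L_t\},
\end{equation}
with $L_1,L_2,\dots$ given by \eqref{defs}. Following \cite{LLX}, we split the run at the steps where this maximum grows by a factor of more than $3/2$.

\begin{theorem}\label{thm:ac}
Assume \eqref{upper} and \eqref{lower}. Run Algorithm~\ref{alg} with $\delta_t=0$ and the rule \eqref{ac}. Then, for every $\epsilon>0$,
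\[
\#\{t\ge0:\|g_t\|>\epsilon\}\lesssim LV(\epsilon)/\epsilon^2.
\]
\end{theorem}
\begin{proof}
Call $t$ a jump if $L_{t+1}>\frac32\gamma_t$. Since $\gamma_t$ is nondecreasing and at most $L$, there are finitely many jumps. Removing them splits the indices into intervals.

On the interval followed by exactly $i\ge0$ jumps, we have $\gamma_t\le(2/3)^iL$ and $\Delta_t\ge\|g_t\|^2/(4\gamma_t)$. Lemma~\ref{lem:step} and Proposition~\ref{prop:count}, with $\Gamma=4(2/3)^iL$, show that this interval contributes $\cO((2/3)^{i/2}LV(\epsilon)/\epsilon^2)$ indices. These bounds form a geometric series.

If the $i$-th jump from the end has $\|g_t\|>\epsilon$, then $1<\gamma_tD_1/\epsilon\le(2/3)^iLD_1/\epsilon$. Summing over $i\ge1$ bounds the number of such jumps by $2LD_1/\epsilon\le2LV(\epsilon)/\epsilon^2$.
\end{proof}

AC-PG therefore achieves the bound for every admissible $\Lambda$ simultaneously, without knowing $L$, $\Lambda$ or the widths. Here, as in \cite{LLX}, $g_t$ is formed with the current value of $\gamma_t$.

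\section{Stochastic projected gradient method under a lower curvature matrix}\label{sec:stoch}
Suppose now that we can draw independent unbiased estimates of $\nabla f(x)$ with variance at most $\sigma^2$. The stochastic projected gradient (SPG) method averages $b$ such estimates at each step. It is Algorithm~\ref{alg} with $\mathbb E\|\delta_t\|^2\le\sigma^2/b$. Its guarantee follows from a bound that holds for arbitrary errors.

\begin{theorem}\label{thm:spg}
Assume \eqref{upper} and \eqref{lower}, and let $\gamma_t=\gamma\ge L$. There is an absolute constant $C$ such that, for all errors $\delta_t$, all $k\ge1$ and all $\epsilon>0$,
\begin{equation}\label{pathwise}
\#\{0\le t<k:\|g_t\|>\epsilon\}\le\frac{C\gamma V(\epsilon)}{\epsilon^2}+\frac{16}{\epsilon^2}\sum_{t<k}\|\delta_t\|^2.
\end{equation}
In particular, if $R$ is drawn independently and uniformly from $\{0,\dots,k-1\}$, then SPG satisfies
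\[
\mathbb P(\|g_R\|>\epsilon)\le\frac{C\gamma V(\epsilon)}{k\epsilon^2}+\frac{16\sigma^2}{b\epsilon^2}.
\]
\end{theorem}
\begin{proof}
Since $L_{t+1}\le\gamma$ and the projection is nonexpansive,
\begin{equation}\label{noisy}
\Delta_t\ge\frac{\|q_t\|^2-\|\delta_t\|^2}{2\gamma},\qquad\|g_t\|\le\|\hat g_t\|+\|\delta_t\|\le\|q_t\|+2\|\delta_t\|.
\end{equation}
Call an index $s<k$ good if $\sum_{s\le j<t}\|\delta_j\|^2\le\frac14\sum_{s\le j<t}\|q_j\|^2$ for every $t$ with $s<t\le k$, and bad otherwise.

For good $s$, Lemma~\ref{lem:step} and \eqref{noisy} give \eqref{window} with $G_j=\|q_j\|$ and $\Gamma=4\gamma$. The case $t=s+1$ of the definition gives $\|\delta_s\|\le\|q_s\|/2$. Hence $\|q_s\|\le2\|\hat g_s\|\le2\gamma D_1$ and $\|g_s\|\le2\|q_s\|$. Proposition~\ref{prop:count}, at accuracy $\epsilon/2$, shows that $\cO(\gamma V(\epsilon)/\epsilon^2)$ good indices have $\|g_s\|>\epsilon$.

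For the bad indices we use the covering argument of the one-sided maximal inequality. Take the first bad index $s$ and an interval $[s,t)$ that violates the defining inequality. Then repeat from the first bad index that is at least $t$. This covers all bad indices by disjoint intervals $J$, and on each of them \eqref{noisy} gives
\[
\sum_{j\in J}\|g_j\|^2\le2\sum_{j\in J}\|q_j\|^2+8\sum_{j\in J}\|\delta_j\|^2\le16\sum_{j\in J}\|\delta_j\|^2.
\]
This proves \eqref{pathwise}. Dividing by $k$ and taking expectations gives the last claim.
\end{proof}

For $\gamma=L$, $\epsilon\le LD_1$ and any fixed confidence level, SPG thus needs
\[
\cO\Big(\frac{LV(\epsilon)}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big)
\]
samples. This is $\cO(\epsilon^{-7/2})$ when $\Lambda$ has rank one. The SPG bound in \cite{LLX} has \eqref{old} in place of the first factor. It controls $\mathbb E\|g_R\|^2$, which is a stronger criterion than the one used here.

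\section{Matching lower bounds for projected gradient methods}\label{sec:lower}
We show that Theorem~\ref{thm:pg} is tight for every $X$ and $\Lambda$. Throughout this section $\delta_t=0$. For $\eta>0$, an \emph{$\eta$-valley of length $S$} is a $C^1$ curve $c:[0,S]\to X$ with $\|c'\|=1$ and
\begin{equation}\label{valley}
\|c(s')-c(s)-(s'-s)c'(s)\|\le\frac{\|c(s')-c(s)\|_\Lambda^2}{16\eta},\quad\forall s,s'\in[0,S].
\end{equation}
Subsection~\ref{sec:inst} turns a valley into a slow instance, and Subsection~\ref{sec:long} constructs long valleys.

\subsection{From a valley to a slow instance}\label{sec:inst}
We prescribe the slope $-\eta$ along the curve. We then extend these values by a supremum followed by an infimum, in the spirit of Lasry and Lions \cite{LL}.

\begin{lemma}\label{lem:inst}
Suppose that $X$ contains an $\eta$-valley of length $S$. Then there are $x_0\in X$ and $f:\R^n\to\R$, with $l_1$-Lipschitz gradient and satisfying \eqref{lower}, that have the following property. For every positive sequence $\gamma_t\ge l_1$, Algorithm~\ref{alg} has $\|g_t\|\ge\eta$ whenever $\sum_{j\le t}\gamma_j^{-1}\le S/(6\eta)$.
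\end{lemma}
\begin{proof}
Suppose first that $l_1S\le6\eta$. Then \eqref{valley} gives $D_1\ge S-l_1S^2/(16\eta)\ge S/2$. Choose $x_0\in X$ and a unit vector $\nu$ with $x_0+D_1\nu\in X$, and take $f(x)=-\eta\ip{\nu}{x}$. In the stated range the iterates move along this segment, and $\|g_t\|=\eta$.

Now suppose that $l_1S>6\eta$, and put $a:=\eta/l_1<S/6$. Let $\mathcal J$ be the compact set of pairs $(s,p)\in[0,S]\times\R^n$ with $\ip{p}{c'(s)}=-\eta$ and $\|p\|\le4\eta$. Define
\begin{align*}
H(y)&:=\max_{(s,p)\in\mathcal J}\big\{-\eta s+\ip{p}{y-c(s)}-\tfrac14\|y-c(s)\|_\Lambda^2\big\},\\
f(x)&:=\min_{y\in\R^n}\big\{H(y)+\tfrac{l_1}2\|y-x\|^2\big\}.
\end{align*}
The function $H+\frac14\|\cdot\|_\Lambda^2$ is finite and convex. Accordingly, $p\in\partial H(y)$ means that $H(z)\ge H(y)+\ip{p}{z-y}-\frac14\|z-y\|_\Lambda^2$ for all $z$. By \eqref{valley}, every term in the maximum is at most $-\eta s'$ at $y=c(s')$, with equality when $s=s'$. So $H(c(s))=-\eta s$, and $p\in\partial H(c(s))$ for all $(s,p)\in\mathcal J$.

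Since $H$ is $(l_1/2)$-weakly convex, its Moreau envelope $f$ is $C^1$. Moreover $\nabla f(x)=l_1(x-y)$, where $y$ is the unique point with $l_1(x-y)\in\partial H(y)$; see, e.g., \cite{DD}. In particular,
\begin{equation}\label{gradf}
\nabla f\big(c(s)+p/l_1\big)=p,\quad\forall(s,p)\in\mathcal J.
\end{equation}

We next check the curvature bounds. For two points $x$, let $\bar x,\bar y,\bar p$ be the differences of the corresponding values of $x$, $y$ and $\nabla f(x)$. Then $\bar x=\bar y+\bar p/l_1$ and $\ip{\bar p}{\bar y}\ge-\frac12\|\bar y\|_\Lambda^2$. Since $\Lambda\preceq l_1I$,
\begin{align*}
\|\bar x\|^2&\ge\|\bar y\|^2-\|\bar y\|_\Lambda^2/l_1+\|\bar p\|^2/l_1^2\ge\|\bar p\|^2/l_1^2,\\
\ip{\bar p}{\bar x}&\ge\|\bar p\|^2/l_1-\tfrac12\|\bar x-\bar p/l_1\|_\Lambda^2\ge-\|\bar x\|_\Lambda^2.
\end{align*}
The first line shows that $\nabla f$ is $l_1$-Lipschitz. The second shows that $f+\frac12\|\cdot\|_\Lambda^2$ is convex, which is \eqref{lower}.

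It remains to follow the iterates from $x_0=c(0)$. By \eqref{valley},
\begin{equation}\label{flat}
\|c(s')-c(s)-(s'-s)c'(s)\|\le(s'-s)^2/(16a).
\end{equation}
We show by induction, starting from $s_0=0$, that there are numbers $s_t$ with
\begin{equation}\label{inv}
\|x_t-c(s_t)\|\le a,\qquad0\le s_t\le3\eta\sum_{j<t}\gamma_j^{-1}.
\end{equation}
Assume \eqref{inv} for some $t$ in the stated range, so that $s_t+3a\le S$. The continuous function $s\mapsto\ip{c(s)-x_t}{c'(s)}$ is at most $a$ at $s_t$. By \eqref{flat}, it is at least $3a-\frac9{16}a-a>a$ at $s_t+3a$. Hence it equals $a$ at some $s\in[s_t,s_t+3a]$.

Put $p=l_1(x_t-c(s))$. Then $\ip{p}{c'(s)}=-\eta$ and $\|p\|\le4l_1a=4\eta$, so $\nabla f(x_t)=p$ by \eqref{gradf}. With $\theta=l_1/\gamma_t\in(0,1]$,
\[
x_t-p/\gamma_t=(1-\theta)x_t+\theta c(s)\in X.
\]
The projection is therefore inactive, and $\|g_t\|=\|p\|\ge\eta$. Set $s_{t+1}=(1-\theta)s_t+\theta s$, so that $s_{t+1}-s_t\le3\theta a=3\eta/\gamma_t$. Expand $c(s_t)$ and $c(s)$ around $s_{t+1}$ using \eqref{flat}. The linear terms cancel, and
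\[
\|x_{t+1}-c(s_{t+1})\|\le(1-\theta)a+\theta(1-\theta)\frac{(3a)^2}{16a}\le a.
\]
This proves \eqref{inv} for $t+1$.
\end{proof}

\subsection{Construction of long valleys}\label{sec:long}
We begin with a lattice path. It is obtained by inserting gaps in a Peano-type curve, as in \cite{Osg}, and by using three, then two, then one coordinate direction as the scale grows.

\begin{lemma}\label{lem:path}
Let $b_1\ge b_2\ge b_3\ge0$ and $b_1\ge1$. There is a spread sequence $z_0,\dots,z_M$ in $\mathbb Z^3\cap\prod_i[0,b_i]$ with $\|z_{j+1}-z_j\|=1$, $M\ge1$ and
\[
M\gtrsim\frac{b_1(1+b_2)}{\log^2\big(\e+b_2/(1+b_3)\big)}.
\]
\end{lemma}
\begin{proof}
A \emph{block} is a spread lattice path with unit steps that lies in a box $\prod_i[0,a_i]$ and runs from $0$ to $(a_1,a_2,a_3)$. Start with the single step from $0$ to $(1,0,0)$.

Given a block with $M$ steps and an axis $i$, let $\ell=\lceil3\sqrt M\rceil$. Place three copies of the block along axis $i$, leaving gaps of length $\ell$ between their boxes. Reflect the middle copy by $x_j\mapsto a_j-x_j$ for $j\ne i$. Straight connectors of $\ell$ steps then join the copies into one path. It has $3M+2\ell$ steps and joins opposite corners of a box in which $a_i$ has become $3a_i+2\ell$.

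The new path is spread. This is clear for two vertices in one copy or one connector. If the subpath between two vertices contains a whole connector, their squared distance is at least $\ell^2\ge3M+2\ell$. In the remaining case the subpath consists of a piece of one copy, from $z$ to $z'$, and $j\ge1$ connector steps. Here $z$ is the first vertex of the copy or $z'$ is its last, so the $i$-th coordinate of $z'-z$ is nonnegative. The squared distance is then at least $\|z'-z\|^2+j^2$, which is at least the number of steps.

After $j$ such operations the length $M_j$ satisfies $3M_j\le M_{j+1}\le3M_j+8\sqrt{M_j}$. Thus $M_j\asymp3^j$, and the $j$-th gap is $\cO(3^{j/2})$. Perform $k_3$ rounds along the axes $1,2,3$, then $k_2$ rounds along the axes $1,2$, and finally $k_1$ operations along axis $1$. Put $\tau=3^{3k_3/2}$. In round $j$ of these three phases, each side in use is tripled and increased by $\cO(3^{3j/2})$, $\cO(3^j\tau)$ and $\cO(3^{k_2+j/2}\tau)$, respectively. Summing these recurrences gives an absolute constant $C_1\ge1$ with
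\begin{equation}\label{sides}
a_3\le C_1\tau,\qquad a_2\le C_1(k_2+1)3^{k_2}\tau,\qquad a_1\le C_1(k_2+1)3^{k_1+k_2}\tau,
\end{equation}
while $M\ge3^{k_1+2k_2}\tau^2$.

Let $\bar b_i=\max\{b_i,C_1\}$. Choose $k_3,k_2,k_1\ge0$, in this order, as large as possible so that the bound on $a_i$ in \eqref{sides} is at most $\bar b_i$. If $b_i<C_1$, then $k_i=\dots=k_3=0$ and axis $i$ is never expanded. Hence $a_i\le b_i$ in all cases. By maximality, each bound in \eqref{sides} is comparable to the corresponding $\bar b_i$. Therefore $M\gtrsim\bar b_1\bar b_2/(k_2+1)^2$ and $3^{k_2}\lesssim\bar b_2/\bar b_3$, which proves the claim.
\end{proof}

We next round the corners. Write $\kappa(u):=\min\{|u|,\sqrt{|u|}\}$.

\begin{lemma}\label{lem:round}
For the path of Lemma~\ref{lem:path} there is a $C^1$ curve $P:[0,M-\frac1{10}]\to\operatorname{conv}\{z_j\}$ such that $\|P'\|\le1$, $P'$ is $20$-Lipschitz, and $\|P(\zeta')-P(\zeta)\|\ge\kappa(\zeta'-\zeta)/6$ for all $\zeta,\zeta'$.
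\end{lemma}
\begin{proof}
Let $Z$ be the piecewise linear curve with $Z(j)=z_j$, and let $P(\zeta)=10\int_\zeta^{\zeta+1/10}Z$. The bounds on $P'$ follow because $Z$ is $1$-Lipschitz, and $\|P-Z\|\le\frac1{20}$. The vertices are distinct, so consecutive edges have equal or orthogonal directions, and other pairs of edges are at distance at least $1$.

Let $u=\zeta'-\zeta\ge0$. If $u\le\frac12$, then $P(\zeta')-P(\zeta)$ is $u$ times a convex combination of at most two consecutive edge directions, so its norm is at least $u/\sqrt2$. If $u>\frac12$, the distance $\|Z(\zeta')-Z(\zeta)\|$ is at least $u/\sqrt2$ when the two points lie on equal or consecutive edges, and at least $1$ otherwise. For $u>9$, rounding to the nearest vertices shows that it is at least $\sqrt{u-1}-1$. In each case it is at least $\sqrt u/3$. Thus $\|P(\zeta')-P(\zeta)\|\ge\sqrt u/3-\frac1{10}\ge\sqrt u/6$.
\end{proof}

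We now place this curve along $u_1,u_2,u_3$. We also add an oscillation that is long in the Euclidean norm and short in $\|\cdot\|_\Lambda$. When $\Lambda$ has rank one, this oscillation produces the term of order $\epsilon^{-3/2}$.

\begin{proposition}\label{prop:valley}
For every $\eta>0$, the set $X$ contains an $\eta$-valley of length $S\gtrsim V(\eta)/\eta$.
\end{proposition}
\begin{proof}
For $\rho>0$ let $\omega(\rho):=\max\{\|w\|:w\in K_1,\ \|w\|_\Lambda\le\rho\}$. This function takes values in $(0,D_1]$ and is nondecreasing, while $\omega(\rho)/\rho$ is nonincreasing. Hence it is continuous, and we can choose $\rho>0$ with
\begin{equation}\label{rho}
\rho^2=10^5\eta\,\omega(\rho).
\end{equation}
Write $\omega=\omega(\rho)$ and $B=B(\eta)$, and let $w$ attain the maximum. If $W_1<4\rho$, then $W_1^2\lesssim\eta D_1$, so $V(\eta)\le A+B\lesssim\eta D_1$. In this case a segment of length $D_1$ is the required valley. From now on assume $W_1\ge4\rho$.

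Apply Lemmas~\ref{lem:path} and \ref{lem:round} with $b_i=W_i/(4\rho)$. Let $T$ be the $n\times3$ matrix whose $i$-th column is $\rho u_i/W_i$ if $b_i\ge1$, and zero otherwise. In the latter case the $i$-th coordinate of $P$ vanishes. Each column belongs to $K_1$ and has $\Lambda$-seminorm at most $\rho$, so $\|T\|\le\sqrt3\,\omega$. Write $u_i=y_i'-y_i$ and $w=y_4'-y_4$ with $y_i,y_i'\in X$, and define
\[
Q_\pm(\zeta):=\frac14\sum_{i=1}^4y_i+TP(\zeta)+\frac{1\pm\sin\zeta}{24}\,w.
\]
The coefficients of $u_1,u_2,u_3,w$ lie in $[0,\frac14]$. So $Q_\pm(\zeta)$ is an average of four points of the segments $[y_i,y_i']$, and it belongs to $X$. Since $\|Q_+'-Q_-'\|=\omega|\cos\zeta|/12$, one of the two curves has length $S\gtrsim\omega M$. Call it $Q$.

We verify \eqref{valley}. We have $\|Q'\|\le2\omega$, and $Q'$ is $35\omega$-Lipschitz. The vectors $u_i$ are mutually $\Lambda$-orthogonal, and $|\sin\zeta'-\sin\zeta|\le2\kappa(\zeta'-\zeta)$. Consequently,
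\begin{equation}\label{sep}
\|Q(\zeta')-Q(\zeta)\|_\Lambda\ge\big(\tfrac16-\tfrac1{12}\big)\rho\,\kappa(\zeta'-\zeta)=\tfrac{\rho}{12}\kappa(\zeta'-\zeta).
\end{equation}
In particular $Q'$ never vanishes, so the arclength parametrization $c$ of $Q$ is $C^1$. Let $s,s'$ correspond to $\zeta,\zeta'$, and let $\nu=c'(s)=Q'(\zeta)/\|Q'(\zeta)\|$. Then
\[
c(s')-c(s)-(s'-s)\nu=\int_\zeta^{\zeta'}\big(Q'(\xi)-\|Q'(\xi)\|\nu\big)\,d\xi.
\]
The norm of the integrand is at most $2\|Q'(\xi)-Q'(\zeta)\|\le70\omega|\xi-\zeta|$, and it is also at most $4\omega$. So the norm of the integral is at most $35\omega\,\kappa(\zeta'-\zeta)^2$. By \eqref{sep}, this is at most $5040\,\omega\rho^{-2}\|c(s')-c(s)\|_\Lambda^2$, and \eqref{rho} gives \eqref{valley}.

It remains to compare $S$ with $V(\eta)$. By \eqref{rho} and Lemma~\ref{lem:path},
\begin{equation}\label{length}
\eta S\gtrsim\rho^2M\gtrsim\frac{W_1(\rho+W_2)}{\log^2\big(\e+W_2/(\rho+W_3)\big)}.
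\end{equation}
Scaling a vector of $K_i$ with Euclidean norm $D_i$ shows that $\omega\ge D_i\rho/\max\{\rho,W_i\}$. Hence $\eta D_i\le\rho\max\{\rho,W_i\}$ by \eqref{rho}, and
\[
B\le W_1\Big(\rho+\sqrt{\rho\max\{\rho,W_2\}}+W_3\Big).
\]
If $W_2\le\rho$, then $V(\eta)\le A+B\le4\rho W_1\lesssim\eta S$. If $W_2>\rho$, put $\vartheta=(\rho+W_3)/W_2\le2$. Then $B/A\le\vartheta+\sqrt\vartheta\le3\sqrt\vartheta$. It follows that $B\lesssim A$ and $\log(\e+1/\vartheta)\lesssim\log(\e+A/B)$. By \eqref{scaling} and \eqref{length},
\[
V(\eta)\lesssim\frac{A}{\log^2(\e+A/B)}\lesssim\frac{A}{\log^2(\e+1/\vartheta)}\lesssim\eta S.\qedhere
\]
\end{proof}

\subsection{The tight complexity of PG}
Fix $X$, $L$, $\Lambda$ and a constant parameter $\gamma_t=\gamma\ge L$. Let $N(\epsilon)$ be the supremum of $\min\{t:\|g_t\|\le\epsilon\}$ over all $x_0\in X$ and all $f$ satisfying \eqref{upper} and \eqref{lower}.

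\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C>0$ such that, for every convex compact $X$ of positive diameter, every $0\preceq\Lambda\preceq LI$, every $\gamma\ge L$ and every $\epsilon>0$,
\begin{equation}\label{main}
\Big\lfloor c_0\frac{\gamma V(\epsilon)}{\epsilon^2}\Big\rfloor\le N(\epsilon)\le C\,\frac{\gamma V(\epsilon)}{\epsilon^2}.
\end{equation}
Moreover, there is one admissible pair $(f,x_0)$ for which every positive sequence $\gamma_t\ge l_1$, however it is chosen, gives $\|g_t\|>\epsilon$ as long as $\sum_{j\le t}\gamma_j^{-1}\le c_0V(\epsilon)/\epsilon^2$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:pg}. The last statement follows from Proposition~\ref{prop:valley} and Lemma~\ref{lem:inst} with $\eta=2\epsilon$, since $V(2\epsilon)\ge V(\epsilon)$ and $l_1\le L$. Taking $\gamma_t=\gamma$ gives the lower bound in \eqref{main}.
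\end{proof}

\begin{corollary}\label{cor}
If $X$ is a ball of diameter $D$ and $n\ge2$, then $LV(\epsilon)/\epsilon^2$ has the order \eqref{ball}. If $X$ is arbitrary and $\Lambda=lI$ with $l>0$, it has the order \eqref{scalar}.
\end{corollary}
\begin{proof}
We use the fact that $\log(\e+u)$ changes by at most a constant factor when $u$ is multiplied by a constant or replaced by $\sqrt u$.

For the ball, $W_i=\sqrt{l_i}D$ and $D_1=D_2=D$. If $\epsilon\ge l_1D$, both expressions are of order $LD/\epsilon$. Otherwise $A/B(\epsilon)\asymp\sqrt{l_2/(l_3+\epsilon/D)}$. The term $W_1W_3$ is at most $\min\{A,B(\epsilon)\}$, so by \eqref{scaling} it is absorbed by the last term of $V$. This gives \eqref{ball}.

For $\Lambda=lI$ we have $W_i=\sqrt lD_i$. If $\epsilon\ge lD_2$, both expressions are of order $LD_1/\epsilon$. Otherwise $\vartheta:=(D_3+\epsilon/l)/D_2\le2$ and $\vartheta\le B(\epsilon)/A\le3\sqrt\vartheta$. By \eqref{scaling}, $V(\epsilon)\asymp lD_1D_2/\log^2(\e+1/\vartheta)$. Since $V(\epsilon)\ge\epsilon D_1$, this gives \eqref{scalar}.
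\end{proof}

Every set of diameter $D$ lies in a ball of diameter $2D$. By Remark~\ref{rem:superset}, \eqref{ball} is therefore an upper bound on all such sets. Formula \eqref{scalar} shows that \eqref{old} is sharp on any set whose first three widths are comparable, for example a ball in $\R^3$. It also shows that \eqref{old} is not sharp on elongated or nearly planar sets. The last statement of Theorem~\ref{thm:main} applies to AC-PG whenever $L_0\ge l_1$. Taking $L_0=L$ shows that Theorem~\ref{thm:ac} cannot be improved uniformly in $L_0$.

\section{Concluding remarks}\label{sec:end}
We have determined the worst-case complexity of PG for each feasible set and each lower curvature matrix. One direction of negative curvature costs $\epsilon^{-3/2}$ iterations on a ball of any dimension at least two, and the full order $\epsilon^{-2}$ requires three such directions. PG, AC-PG and SPG all benefit from this structure without identifying it.

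The lower bound concerns projected gradient steps of size at most $1/l_1$. It is not an oracle lower bound, and its instance depends on $\epsilon$. We have not optimized the constants, and we do not claim that the sample complexity in Section~\ref{sec:stoch} is optimal. It remains open whether the variance-reduced methods of \cite{LLX} admit bounds in terms of $V(\epsilon)$.

\end{document}
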